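\documentclass{article}
\usepackage[letterpaper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\DeclareMathOperator{\atanh}{atanh}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sgn}{sgn}

\title{Belief propagation from a single known source: The noise threshold and the thinking time on random regular networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An individual who is sure about one of $N$ information sources, and who sees noisy signs of trust and distrust between them, can try to rate the others by belief propagation. We analyze the unmodified algorithm, run in parallel sweeps, on a random $k$-regular network with fixed $k\ge3$ and with each sign wrong with probability $r>0$. Suppose that $\mu=(k-1)(1-2r)^2>1$, which is the whole range in which inference is possible. We prove that the opinions become informative after $t_*=\log N/\log\mu$ sweeps, within a window of bounded width, and remain so at least until $(1+c)t_*$ for some $c>0$. We find their limiting distribution throughout this period. It is random: with a probability strictly between $0$ and $1/2$, reliable and unreliable sources are swapped. Up to this swap, the opinions become Bayes optimal if $k$ exceeds a constant depending on $\mu$. For every $k$, they come arbitrarily close to optimal with a large enough constant number of known sources. An individual who does not know $r$ reaches the same noise threshold, in twice the time, by assuming that the noise is critical.
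\end{abstract}

\textbf{keywords:} Belief propagation, Signed network, Density evolution, Kesten--Stigum threshold, Thinking time

\section{Introduction}

Few people can check the credibility of more than a handful of sources. They judge the rest by who endorses whom and who attacks whom. Medo, Mariani and L\"u \cite{medo} modelled this situation by a signed network with one known node, and showed that simple rules lose their accuracy as the network grows (see also \cite{meng}). Fenoaltea and Lage-Castellanos \cite{source} proposed belief propagation (BP) as a better rule. By linearizing a recursion for the distribution of the messages, with every degree set to $k$, they predicted that an observer who thinks long enough succeeds when the noise is below
\begin{equation}\label{eq:rc}
r_c=\frac12-\frac1{2\sqrt{k-1}} .
\end{equation}
Their simulations agree. The recursion, however, assumes independent messages, and information from one node reaches most of the network only when it is already circulating around loops.

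The same gap is familiar in community detection, where Decelle, Krzakala, Moore and Zdeborov\'a \cite{decelle} predicted that BP works down to the Kesten--Stigum threshold, of which Eq.~\eqref{eq:rc} is an instance. That threshold has been reached by spectral methods and linearized forms of BP \cite{massoulie,mns,blm,abbesandon}, also for signed networks \cite{saade}. Nonlinear BP has been analyzed for a bounded number of iterations from a start that is already informative about a positive fraction of the nodes. The start may be side information \cite{kms,mosselxu,yp} or the output of another algorithm \cite{mnsbp,yp}. Most recently, Hopkins, Hua, Mohanty, Rajaraman and Steurer \cite{hopkins} proved optimality from a rounded non-backtracking eigenvector. Results without such a start concern colouring a special class of regular graphs \cite{cmv}, and a rescaled iteration for dense Gaussian data \cite{lfw}. We know of no earlier proof that BP, unaided, reaches the threshold at bounded degree.

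Here we give such a proof for the one-seed problem of \cite{source}, on random regular networks and with parallel updates. The single seed creates two difficulties. First, the random part of a typical message is much larger than its informative part until the nonlinearity takes over, so the messages never align with an eigenvector. Second, the errors near the seed multiply the signal by a random factor that the observer does not account for. The messages are then not true posterior beliefs, and the convergence theorem of Yu and Polyanskiy \cite{yp} does not apply to them. We overcome the first difficulty by showing that the distributional recursion holds far beyond the scale of the shortest loops. We overcome the second by an inequality showing that this recursion amplifies a small bias towards the truth, however confident the messages already are.

\section{The opinion formation process}

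\subsection{The basic framework}

Let $G$ be a uniformly random simple $k$-regular graph on $N$ nodes, with $k\ge3$, and put $d=k-1$. The types $s_i=\pm1$ are independent and uniform. The observer sees $G$ and the signs $J^o_{ij}=s_is_j\xi_{ij}$, where the $\xi_{ij}=\pm1$ are independent and equal $-1$ with probability $r\in(0,1/2)$. The observer also knows the types in a fixed set $S$ of $n\ge1$ \emph{seeds}. The case of \cite{source} is $n=1$.

We allow the observer to assume a noise level $\hat r\in[r,1/2)$, and write
\[
\theta=1-2r,\qquad \lambda=1-2\hat r\le\theta,\qquad \mu=d\theta\lambda .
\]
All these parameters are fixed as $N\to\infty$. ``Whp'' means with probability tending to one.

\subsection{Belief propagation}

We encode a normalized message by the difference of its two components. The product of messages then becomes $x\oplus y=(x+y)/(1+xy)=\tanh(\atanh x+\atanh y)$. Starting from $m^0=0$, one sweep is
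\begin{equation}\label{eq:bp}
m^{t+1}_{i\to j}=\lambda J^o_{ij}s_i\quad(i\in S),\qquad
m^{t+1}_{i\to j}=\lambda J^o_{ij}\bigoplus_{l\in\partial i\setminus j}m^t_{l\to i}\quad(i\notin S).
\end{equation}
The number $t$ of sweeps is the \emph{thinking time}. The opinions and the overlap are
\[
o^t_i=\bigoplus_{l\in\partial i}m^t_{l\to i},\qquad q_t=\frac1N\sum_i s_io^t_i .
\]
Multiplying $m_{i\to j}$ by $s_j$ turns $J^o$ into $\xi$ and all types into $+1$. We use this gauge whenever we analyze Eq.~\eqref{eq:bp}.

For a law $\nu$ on $[-\lambda,\lambda]$, take independent $m_i\sim\nu$ and an independent sign $\xi$ of mean $\theta$. Let $T\nu$ be the law of $\lambda\xi(m_1\oplus\dots\oplus m_d)$, and let $O\nu$ be the law of $m_1\oplus\dots\oplus m_k$. The map $T$ is the distributional recursion mentioned above.

\subsection{The optimal Bayesian}

In this subsection $\lambda=\theta$. A law $\nu$ is \emph{calibrated} if $(1-m)\nu(dm)$ is invariant under $m\mapsto-m$. These are the laws of true posterior means in our gauge, and $T$ preserves them. By \cite[Theorem 1]{yp}, $T^j\nu$ converges weakly to the same calibrated fixed point $\nu_*$ for every calibrated $\nu\ne\delta_0$. Moreover, $\nu_*\neq\delta_0$ exactly when $d\theta^2>1$, that is, when $r<r_c$ \cite{ks,brz}. Let $q_*$ be the mean of $O\nu_*$, which is also its second moment, and put $\mathrm{err}(x)=N^{-1}\sum_i(s_i-x_i)^2$. The following bound is standard.

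\begin{lemma}\label{lem:bayes}
Every estimator $x\in[-1,1]^N$ based on the observer's data satisfies
\[\liminf_N\E\min\{\mathrm{err}(x),\mathrm{err}(-x)\}\ge1-q_*.\]
\end{lemma}

\begin{proof}
Sample $h$ uniform nodes. Whp their balls of radius $L$ are disjoint trees without seeds. Reveal all types except those at distance less than $L$ from the sample. The sampled types are now independent, with means $x_i^*$ such that $\E (x_i^*)^2\to q_*$ as $N\to\infty$ and then $L\to\infty$. The network averages of $s_ix_i$ and $x_i^2$ differ from the sample averages of $x_i^*x_i$ and $x_i^2$ by $O(h^{-1/2})+o(1)$ in mean. Use $1\mp2x_i^*x_i+x_i^2\ge1-(x_i^*)^2$, and let $N$, then $h$ and $L$, tend to infinity.
\end{proof}

For $r\ge r_c$, applying the lemma to small multiples of $x$ shows that every rule has vanishing overlap.

\section{Results and discussion}

From now on we assume $\mu>1$, which implies $r<r_c$. Define
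\[
t_*=\frac{\log N}{\log\mu},\qquad b_t=\frac{n\theta\lambda}{\mu-1}\,\frac{\mu^t}{N}.
\]
On $n$ disjoint rooted $k$-regular trees with independent signs $\xi$, let $\xi_\gamma$ be the product of the signs along a path $\gamma$ from a root, and set
\[
W=\lim_{j\to\infty}W^{(j)},\qquad W^{(j)}=\frac1{nkd^{j-1}\theta^j}\sum_{|\gamma|=j}\xi_\gamma .
\]
This is the Kesten--Stigum martingale. Its increments have variance $O(n^{-1}(d\theta^2)^{-j})$, so $\E W=1$ and $\operatorname{Var}W=O(1/n)$. Appendix~\ref{app:W} shows that
\begin{equation}\label{eq:W}
\Prob(W=0)=0,\qquad 0<\Prob(W<0)<\tfrac12 .
\end{equation}

\subsection{The distribution of the opinions}

If $\lambda=\theta$, let $\rho_{A,B}$ be the law on $\{\pm\sqrt B\}$ with mean $A$, defined for $|A|\le\sqrt B\le\lambda$. If $\lambda<\theta$, let $\rho_{A,B}=\delta_A$. For $A\in\mathbb R$ and $B>0$, put
\[
\nu_{A,B}=\lim_{j\to\infty}T^j\rho_{A\mu^{-j},B\mu^{-j}},\qquad \Lambda_{A,B}=O\nu_{A,B}.
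\]

\begin{proposition}\label{prop:limit}
These laws exist and depend continuously on $(A,B)$. Changing the sign of $A$ reflects them. Moreover:
\begin{enumerate}
\item[(a)] $\Lambda_{wB,B}\to\delta_0$ as $B\to0$, uniformly for bounded $w$.
\item[(b)] There is $q_0=q_0(k,r,\hat r)>0$ such that, for $w>0$, the mean of $\Lambda_{wB,B}$ is at least $2q_0$ for all large $B$.
\item[(c)] For each compact $I\subset(1,\infty)$ there is $k_0(I)$ with the following property. If $\lambda=\theta$, $\mu\in I$, $k\ge k_0(I)$ and $w>0$, then $\Lambda_{wB,B}\to O\nu_*$ as $B\to\infty$.
\end{enumerate}
Parts (b) and (c) are uniform for $w$ in compact subsets of $(0,\infty)$.
\end{proposition}

The proof is in Appendix~\ref{app:A}. Our main theorem, proved in Appendices~\ref{app:B} and~\ref{app:C}, says that these laws describe the finite network.

\begin{theorem}\label{thm:profile}
Fix $k\ge3$, $n\ge1$ and $0<r\le\hat r<1/2$ with $\mu>1$. There are $c>0$ and random variables $W_N$, converging in law to $W$, such that the following holds for every sequence $t=t(N)\le(1+c)t_*$. The Wasserstein distance between the empirical law of $(s_io_i^t)_{i\le N}$ and $\Lambda_{W_Nb_t,\,b_t}$ tends to zero in probability.
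\end{theorem}

Up to $o(1)$, the variable $W_N$ is determined by the errors within distance $\frac15\log_dN$ of the seeds. When $\hat r=r$ and the messages are still small, their second moment is about $b_t$ and their mean is about $W_Nb_t$. Calibration would require the two to agree. A few early errors thus change the reliability of the observer's beliefs across the whole network.

\subsection{The noise threshold and the thinking time}

\begin{theorem}\label{thm:cutoff}
Under the assumptions of Theorem~\ref{thm:profile}:
\begin{enumerate}
\item[(a)] If $t-t_*\to-\infty$, then $q_t\to0$ in probability.
\item[(b)] If $t-t_*\to+\infty$ and $t\le(1+c)t_*$, then whp $\sgn(W_N)\,q_t\ge q_0$. In particular, $\Prob(q_t\ge q_0)\to\Prob(W>0)\in(\frac12,1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
In the two cases $b_t\to0$ and $b_t\to\infty$, respectively. By Eq.~\eqref{eq:W}, $|W_N|$ is asymptotically tight in $(0,\infty)$. Apply Theorem~\ref{thm:profile} and Proposition~\ref{prop:limit}(a),(b).
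\end{proof}

For $\hat r=r$, the condition $\mu>1$ is exactly $r<r_c$. So one seed suffices throughout the range predicted in \cite{source}. Since $\mu<d$, the time $t_*$ exceeds the typical distance $\log_dN$ from the seed by a constant factor, and this factor diverges at $r_c$.

The authors of \cite{source} regard knowledge of the noise as a limitation of their rule. It is not needed to reach the threshold. The choice $\hat r=r_c$ depends only on $k$ and gives $\mu=\sqrt{d\theta^2}$, which exceeds one for every $r<r_c$. Theorem~\ref{thm:cutoff} then applies, with $t_*$ exactly doubled.

\subsection{Performance comparison}

\begin{theorem}\label{thm:opt}
Let $0<r=\hat r<r_c$.
\begin{enumerate}
\item[(a)] Let $I\subset(1,\infty)$ be compact, $\mu\in I$, $k\ge k_0(I)$ and $n\ge1$. If $t-t_*\to\infty$ and $t\le(1+c)t_*$, then $\mathrm{err}(\sgn(W_N)\,o^t)\to1-q_*$ in probability.
\item[(b)] Let $k\ge3$ be arbitrary. For each $\varepsilon>0$ there are $b$ and $n_0$ such that, for every fixed $n\ge n_0$, the first $t$ with $b_t\ge b$ satisfies
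\[\limsup_N\Prob\big(\mathrm{err}(o^t)>1-q_*+\varepsilon\big)\le\varepsilon.\]
\end{enumerate}
\end{theorem}

\begin{proof}
The error is the integral of $(1-x)^2$ against the empirical law in Theorem~\ref{thm:profile}. Part (a) follows from Proposition~\ref{prop:limit}(c).

For (b), note that $\rho_{B,B}$ is the calibrated law of a type observed with correlation $\sqrt B$. Hence $\int(1-x)^2d\Lambda_{B,B}$ is a limit of Bayes risks on trees, and is nonincreasing in $B$. The law $\nu_{1,1}$ is calibrated, and it differs from $\delta_0$ by Proposition~\ref{prop:limit}(b). By \cite{yp}, the risk tends to $1-q_*$ along $B=\mu^j$. Choose $b$ so that the risk is below $1-q_*+\varepsilon/2$ on $[b,\mu b]$. Continuity of $\Lambda$ and $\operatorname{Var}W=O(1/n)$ finish the proof.
\end{proof}

By Lemma~\ref{lem:bayes}, no rule has a smaller limiting error than $1-q_*$, even if it is told which global sign to use.

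\section{Conclusion}

On random regular networks, parallel BP turns knowledge of one source into informative opinions at every positive noise level at which any rule can. The size of the network costs only a logarithmic thinking time. What remains of the fragility found in \cite{medo} is the risk of swapping the two camps, which is decided near the seeds and becomes small as their number grows.

Several questions remain. Our estimates stop at $(1+c)t_*$ and do not cover $t\to\infty$ at fixed $N$. We have not treated the random order of updates or the Erd\H{o}s--R\'enyi networks simulated in \cite{source}, nor an observer who underestimates the noise. Finally, at small degree we prove that one seed gives a nonzero overlap, but not that it gives the optimal error.

\appendix
\numberwithin{equation}{section}

\section{Derivation of the limiting laws}\label{app:A}

Below, $C$ and $c'$ denote positive constants that may change from line to line. We often use the variable $u=\atanh m\in[-\beta,\beta]$, where $\beta=\atanh\lambda$. The recursion then reads
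\[
u'=\xi f(u_1+\dots+u_d),\qquad f(h)=\atanh(\lambda\tanh h).
\]
Here $0<f'\le\lambda$ and $f'(h)\ge\lambda(1-h^2)$.

\subsection{Construction}

For laws of $m$ we use a metric of Zolotarev type,
\[
D(\nu,\nu')=\sup\Big\{\int\varphi\,d(\nu-\nu'):\ |\varphi'(0)|,\ |\varphi''(0)|,\ \sup|\varphi'''|\le1\Big\}.
\]
It metrizes weak convergence. By Taylor's formula, it is bounded by the differences of the first two moments plus the third absolute moments. The size $|\nu|=D(\nu,\delta_0)$ is comparable to $|\int m\,d\nu|+\int m^2d\nu$.

Exchange the $d$ inputs one at a time. Then $\int\varphi\,d(T\nu-T\nu')$ is a sum of $d$ terms $\int\psi\,d(\nu-\nu')$. In each, $\psi(m)=\E\varphi(\lambda\xi(m\oplus z))$, where $z$ combines the other inputs and $\E|z|\le C\sqrt{|\nu|+|\nu'|}$. The function $m\oplus z-m$ and its first three derivatives in $m$ are $O(|z|)$. So, up to errors $O(\E|z|)$,
\[
\psi'(0)=\theta\lambda\varphi'(0),\qquad \psi''(0)=\lambda^2\varphi''(0),\qquad |\psi'''|\le\lambda^3 .
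\]
Since $\lambda\le\theta$, we get $D(T\nu,T\nu')\le(\mu+C\sqrt{|\nu|+|\nu'|})D(\nu,\nu')$.

Let $|\nu|,|\nu'|\le\sigma$. While $\mu^j\sigma$ is below a small constant, induction gives $|T^j\nu|,|T^j\nu'|\le2\mu^j\sigma$, because the corrections to $\mu$ form a geometric series. Afterwards each step costs a constant factor. Therefore
\begin{equation}\label{eq:Dstab}
D(T^j\nu,T^j\nu')\le C\mu^j(1+\mu^j\sigma)^C D(\nu,\nu').
\end{equation}
For bounded $w$ and small $b$, comparison of moments gives $|\rho_{wb,b}|=O(b)$ and $D(T\rho_{wb,b},\rho_{\mu wb,\mu b})=O(b^{3/2})$. By Eq.~\eqref{eq:Dstab}, consecutive terms in the definition of $\nu_{A,B}$ differ by $O(\mu^{-j/2})$, locally uniformly. The limit thus exists and is continuous. It satisfies
\begin{equation}\label{eq:small}
T\nu_{A,B}=\nu_{\mu A,\mu B},\qquad D(\nu_{wb,b},\rho_{wb,b})=O(b^{3/2}).
\end{equation}
This proves Proposition~\ref{prop:limit}(a). The reflection property holds because $T$ commutes with reflection.

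\subsection{Growth of a small bias}

Write $\check\nu$ for the reflection of $\nu$, and $\alpha(\nu)=\int u\,d\nu$. Call $\nu$ \emph{positive} if it stochastically dominates $\check\nu$. Positivity is preserved by independent sums, odd increasing maps, multiplication by $\xi$, and weak limits. For positive $\nu$, the monotone coupling gives
\begin{equation}\label{eq:coupling}
\int\psi(u)\,d(\nu-\check\nu)\ge2\alpha(\nu)\inf\psi' .
\end{equation}
The same coupling shows that $\alpha(T\nu)$ and the mean of $O\nu$ are at least $c'\alpha(\nu)$.

\begin{lemma}\label{lem:repel}
There are $\ell$ and $\alpha_0>0$ such that $\alpha(T^\ell\nu)\ge2\alpha(\nu)$ for every positive $\nu$ with $0<\alpha(\nu)\le\alpha_0$.
\end{lemma}

\begin{proof}
\emph{Linearization.} Let $\nu_0=(\nu+\check\nu)/2$, $\nu_j=T^j\nu_0$ and $v_j=\int\tanh^2u\,d\nu_j>0$. The laws $\nu_j$ are symmetric. Let $H_j$ be a sum of $d-1$ independent variables $u$ with law $\nu_{j-1}$. Define odd increasing functions on $[-\beta,\beta]$ by
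\[
g_\ell(u)=u,\qquad g_{j-1}(u)=d\theta\,\E g_j(f(u+H_j)).
\]
By induction, $|g_j''/g_j'|\le(1-\lambda)^{-1}\sup|f''/f'|$. Hence $\sup g_j'\le C\inf g_j'$, with $C$ independent of $j$, $\ell$ and $\nu$.

On the $d$-ary tree of depth $\ell$, change the laws of the leaves from $\check\nu$ to $\nu$ one at a time. This writes $2\alpha(T^\ell\nu)$ as a sum of $d^\ell$ terms $\int\psi\,d(\nu-\check\nu)$, where $\psi(u)$ is the mean output when one leaf equals $u$. If the other leaves had law $\nu_0$, then $\psi$ would be $d^{-\ell}g_0$. Their actual laws are within Wasserstein distance $\alpha(\nu)$ of $\nu_0$, and the output is smooth in the leaves. By Eq.~\eqref{eq:coupling},
\[
\alpha(T^\ell\nu)\ge\big(\inf g_0'-C_\ell\,\alpha(\nu)\big)\alpha(\nu).
\]
It remains to find $\ell$ with $\inf g_0'\ge3$ for every $\nu_0$.

\emph{The main inequality.} Put $I_j=\int g_j(u)\tanh u\,d\nu_j$ and $\Psi=g_j\circ f$. For independent $u_i\sim\nu_{j-1}$ and $H=u_1+\dots+u_d$,
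\[
I_j=\lambda\,\E[\Psi(H)\tanh H],\qquad I_{j-1}=\theta\,\E\Big[\Psi(H)\sum_i\tanh u_i\Big].
\]
Let $x,y$ be independent symmetric variables, let $\phi$ be odd and increasing, and let $\Gamma(h)=\phi(h)\tanh h$. The function $\Gamma$ is even and increases in $|h|$. The addition formula for $\tanh$ gives
\begin{multline}\label{eq:key}
\E\big[\phi(x+y)\big(\tanh x+\tanh y-\tanh(x+y)\big)\big]\\
=\tfrac12\E\big[\tanh|x|\tanh|y|\,\big(\Gamma(|x|+|y|)-\Gamma(|x|-|y|)\big)\big]\ge0 .
\end{multline}
Apply this for $i=2,\dots,d$ with $x=u_1+\dots+u_{i-1}$, $y=u_i$ and $\phi(h)=\E\Psi(h+u_{i+1}+\dots+u_d)$. The left sides sum to $I_{j-1}/\theta-I_j/\lambda$.

Let $\zeta$ be the infimum of $\Psi'$ on $[-d\beta,d\beta]$. For $i=2$ we have $\Gamma'(h)\ge c'\zeta h$ on $[0,2\beta]$, so this term is at least $c'\zeta v_{j-1}^2$. On the other hand, $\sup\Psi'\le C\zeta$ gives $I_j\le C\zeta v_{j-1}$. Thus $I_{j-1}\ge(\theta/\lambda)(1+c'v_{j-1})I_j$. Since $I_\ell\ge v_\ell$ and $I_0\le Cv_0\inf g_0'$, we obtain
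\[
\inf g_0'\ge c'\prod_{j<\ell}Q_j,\qquad Q_j=\frac\theta\lambda(1+c'v_j)\frac{v_{j+1}}{v_j}.
\]

\emph{Growth of the product.} We have $c'v_j\le v_{j+1}\le Cv_j$ and $v_{j+1}\ge d\lambda^2v_j-Cv_j^2$. For the last bound, average $(\bigoplus m_i)^2-\sum m_i^2$ over the signs of the $m_i$. The result is a smooth function of the $m_i^2$ that vanishes on the axes, so it is $O(\sum_{i\ne i'}m_i^2m_{i'}^2)$.

Fix a small $\bar v>0$ and put $\omega_j=\max(v_j,\bar v)$. If $v_{j+1}<\bar v$, then $Q_j\ge(1+\mu)/2$ and $\omega_{j+1}\le\omega_j$. If $v_{j+1}\ge\bar v$, then $v_j\ge\bar v/C$ and $v_{j+1}/v_j\ge\omega_{j+1}/\omega_j$. In both cases $Q_j\ge(1+c')\omega_{j+1}/\omega_j$. The product is therefore at least $\bar v(1+c')^\ell$, which is large for large $\ell$.
\end{proof}

For $A>0$ the law $\nu_{A,B}$ is positive. By Eq.~\eqref{eq:small} and $\alpha(T\nu)\ge c'\alpha(\nu)$, it has $\alpha>0$. Along its orbit, $\alpha$ doubles every $\ell$ steps while it is below $\alpha_0$, and it loses at most a constant factor in one step. So $\alpha$ eventually stays above a fixed positive constant, after a time bounded in terms of its initial value. Continuity on $B\in[1,\mu]$ gives Proposition~\ref{prop:limit}(b), with the stated uniformity.

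\subsection{Large degree}

Let $\lambda=\theta=\sqrt{\mu/d}$. In this subsection constants depend only on $\mu$, and $o(1)$ refers to $k\to\infty$. Write a message as $\theta\xi x$, let $P$ be the law of $x$, and let $P_j$ be its $j$th moment. The next law $P'$ is that of $\tanh\sum_{i\le d}\atanh(\theta\xi_ix_i)$. By Lindeberg's argument, uniformly in $P$,
\[
(P_1',P_2')=\mathcal G(P_1,P_2)+o(1),\qquad \mathcal G(P_1,P_2)=(\E\tanh H,\ \E\tanh^2H),\quad H\sim\mathcal N(\mu P_1,\mu P_2).
\]
For two laws $P,\tilde P$, exchanging the inputs one at a time gives
\begin{equation}\label{eq:mom}
P'_j-\tilde P'_j=\mu\sum_{l\ge1}\theta^{2\lceil l/2\rceil-2}c_{jl}\,(P_l-\tilde P_l).
\end{equation}
Here $c_{jl}$ is the average $l$th Taylor coefficient of $z\mapsto(\tanh H^\circ\oplus z)^j$, and $H^\circ$ is the sum of the other $d-1$ terms. This function is bounded by one on the unit disc, so $|c_{jl}|\le1$. If $(P_1,P_2)$ and $(\tilde P_1,\tilde P_2)$ are near the same point and $k$ is large, then $(\mu c_{jl})_{j,l\le2}$ is near the Jacobian of $\mathcal G$ at that point.

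\emph{The Gaussian map.} For $P_1,P_2>0$ put $\kappa=P_1/P_2$. The densities of $H$ at $h$ and $-h$ have ratio $e^{2\kappa h}$. So under $\mathcal G$,
\[
\kappa'=\frac{\E[\tanh H\tanh\kappa H]}{\E\tanh^2H},
\]
which lies strictly between $\kappa$ and $1$ unless $\kappa=1$. On the line $\kappa=1$, the map is $q\mapsto\E\tanh(\mu q+\sqrt{\mu q}Z)$ with $Z$ standard normal. This function is increasing and strictly concave \cite{dam}, and has slope $\mu$ at zero. It has a unique positive fixed point $q_G$, where its slope is less than one.

Along an orbit, $\kappa$ is monotone. The orbit stays away from the origin, near which $P_2$ grows by a factor close to $\mu$. Its limit set is therefore a compact invariant subset of $\{\kappa=1,\ P_2>0\}$, and must be $(q_G,q_G)$. At this point the Jacobian is triangular in $(\kappa,P_2)$. Its other eigenvalue is $\E[H\tanh H\sech^2H]/\E\tanh^2H\in(0,1)$. Thus $(q_G,q_G)$ is linearly stable and attracts compact subsets of $(0,1]^2$ uniformly.

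\emph{A lower bound uniform in $k$.} Let $P$ be positive with $P_1>0$. For odd $l$, the monotone coupling gives $0\le P_l\le lP_1$. Taking $\tilde P=\check P$ in Eq.~\eqref{eq:mom} yields
\[
P_1'/P_1=\mu\,\E\sech^2H^\circ+O(\theta^2).
\]
For large $k$, this ratio is bounded above and below. When $P_1$ is also small, it is close to $\mu(1-q')$, where $q=P_2$, $q'=\E\tanh^2H$ and $H\sim\mathcal N(0,\mu q)$. Integration by parts gives
\[
\mu q(1-q')=\E[H\tanh H]\ge(1+c'q)q' .
\]
The last step of Lemma~\ref{lem:repel} now shows that the product of these multipliers exceeds $3$ after a bounded number of steps. That lemma therefore holds for $P_1$, with constants independent of large $k$. Consequently $P_1\ge c'$ at all late times, and $P_2\ge P_1^2$.

\emph{Contraction.} By uniform attraction, for large $k$ the pair $(P_1,P_2)$ eventually stays in any prescribed neighbourhood of $(q_G,q_G)$. This also applies to the fixed point $\tilde P$ corresponding to $\nu_*$, which is positive because it is calibrated. Let $\Delta$ be the distance between the two pairs, in a norm in which the Jacobian contracts, and let $\Delta_\infty=\sup_l|P_l-\tilde P_l|$. By Eq.~\eqref{eq:mom},
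\[
\Delta'\le(1-c')\Delta+C\theta^2\Delta_\infty,\qquad \Delta_\infty'\le C\Delta+C\theta^2\Delta_\infty .
\]
So $\Delta+\theta\Delta_\infty$ decays geometrically for large $k$. Each step above tolerates a small change of $\mu$, and $I$ is compact. This proves Proposition~\ref{prop:limit}(c), with uniformity as in (b).

\subsection{The variable $W$}\label{app:W}

We have $W=(Z_1+\dots+Z_{nk})/(nk\theta)$, where the $Z_i$ are independent copies of a nondegenerate variable $Z$ with
\[
Z\overset{d}{=}\xi(Z_1+\dots+Z_d)/(d\theta),\qquad \E Z=\theta .
\]
Its law is positive, being a limit of iterates of a positive law.

Consider the $\ell^2$ norm of the atoms of a law. Scaling and multiplication by $\xi$ do not increase it. Adding an independent nondegenerate variable strictly decreases it, unless it is zero. Hence $Z$ and $W$ have no atoms.

The support of $Z$ is symmetric and closed under $(x_1,\dots,x_d)\mapsto\sum x_i/(d\theta)$. It contains $0$: directly for even $d$, and by iterating $x\mapsto x/(d\theta)$ for odd $d$. Together with any $x\ne0$, it then contains $ix/(d\theta)^j$ for all integers $|i|\le d^j$. Since $1<d\theta<d$, the support is $\mathbb R$.

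Couple $Z_1\ge Z_1^*$, where $Z_1^*$ has the law of $-Z$. The inequality is strict with positive probability. Therefore
\[
\Prob(W>0)-\Prob(W<0)\ge\Prob(Z_1^*<-Z_2-\dots-Z_{nk}<Z_1)>0 .
\]
Full support also gives $\Prob(W<0)>0$. This proves Eq.~\eqref{eq:W}.

\section{Derivation of the linear estimates}\label{app:B}

Write $X\lesssim Y$ for $|X|\le(\log N)^CY$. For vectors on directed edges, let $\|z\|^2=(kN)^{-1}\sum_ez_e^2$. Put $a_t=\mu^t/N$ and $t_0=\lfloor\frac15\log_dN\rfloor$. Fix $\delta>0$ so small that $\mu^{-t_0/4}$, $\lambda^{t_0}$ and, if $\lambda<\theta$, $(\lambda/\theta)^{t_0}$ are at most $N^{-4\delta}$ for large $N$. In particular, $\delta\le\log\mu/(80\log d)$. For $c\in(0,\delta)$, to be chosen in Appendix~\ref{app:C}, set
\[
t_1=\lfloor(1-\delta)t_*\rfloor,\qquad t_2=\lfloor(1-c)t_*\rfloor .
\]

Let $\mathcal T$ be the event that every ball of radius $t_0$ contains at most one cycle. It holds whp \cite{lubsly}. Write $\E'X=\E[X1_{\mathcal T}]$. Whp the balls of radius $t_0$ around the seeds, which have size $O(N^{1/5})$, are disjoint trees.

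All walks below are non-backtracking. A \emph{seed walk} starts at a seed and has no seed in its interior. Let $y_e^t$ be the sum of $\lambda^{|\gamma|}\xi_\gamma$ over seed walks $\gamma$ of length at most $t$ with last step $e$. Then $y^t$ solves Eq.~\eqref{eq:bp} with $\oplus$ replaced by $+$.

\subsection{Counting walks}

The following count is of the kind used in \cite{mns,blm,bordenave}. Fix $p$ and $K$. Consider $p$ walks of length at most $K\log N$, each starting at a seed or on an earlier walk. Their \emph{shape} is the tuple up to relabelling of the non-seed nodes. If their union has $E$ edges and $V$ non-seed nodes, put $\chi=E-V$. This is the number of independent cycles once the seeds are identified.

\begin{lemma}\label{lem:count}
At most $(\log N)^{C(\chi+1)}$ shapes with a given $\chi$ can occur on $\mathcal T$. The expected number of copies of each is at most $Cd^EN^{-\chi}$.
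\end{lemma}

\begin{proof}
Suppress the nodes of degree two that are neither seeds nor ends of walks. This leaves $O(\chi+1)$ edges, each of length $O(\log N)$. Since $\chi=O(\log N)$, there are at most $(\log N)^{C(\chi+1)}$ possible unions. Cut each walk into $O(1)$ pieces of length at most $t_0$. In a graph with at most one cycle, at most two non-backtracking walks have given ends and a given length. So each union carries at most $(\log N)^C$ tuples.

In the configuration model there are at most $N^V$ choices of labels. At a node of degree $j$ in the union, there are at most $kd^{j-1}$ choices of half-edges. The required pairings have probability $(1+o(1))(kN)^{-E}$. The product is at most $2(k/d)^nd^EN^{-\chi}$. Conditioning on simplicity costs a constant factor.
\end{proof}

Expand a moment of $y^t$ over tuples of seed walks. An edge used $j$ times has mean weight $\lambda^j\E\xi^j$, which lies between $0$ and $\theta\lambda\cdot\lambda^{(j-2)_+}$. A shape of total length $\Sigma$ therefore contributes at most
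\begin{equation}\label{eq:shape}
CN^{-\chi}\mu^E\lambda^{(\Sigma-2E)_+}.
\end{equation}
Shapes with $\chi$ above a suitable constant contribute at most $N^{-2}$ in total. Up to logarithmic factors, it is thus enough to bound the largest term.

List the walks in any order, and let $g$ be the number that bring a new edge. Then $E\le gt$. A walk that brings a new edge and ends at an already visited node increases $\chi$: its last new edge must lead to a visited node, since the walk cannot backtrack. Hence $g\le\chi+w$ if the walks have at most $w$ distinct endpoints. For $w=1$, the term \eqref{eq:shape} is at most $CNa_t^g$.

\subsection{Moments}

\begin{lemma}\label{lem:lin}
Let $X_t=\sum_ey_e^t$. Whp, for all $t_0\le t\le t_2$:
\begin{enumerate}
\item[(i)] $\|y^t\|^2\lesssim a_t$ and $N^{-1}\sum_e(y_e^t)^4\lesssim a_t(a_t+N^{-4\delta})$;
\item[(ii)] $N^{-1}\sum_i\sum_{l\ne l'\in\partial i}(y^t_{l\to i})^4(y^t_{l'\to i})^2\lesssim a_t^2(a_t+N^{-4\delta})$;
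\item[(iii)] $|y_e^t|\le\lambda$ for every $e$;
\item[(iv)] $\mu^{-t}X_t=\mu^{-t_0}X_{t_0}+o(1)$ and $\|y^t\|^2-b_t1_{\lambda=\theta}\lesssim a_t(\sqrt{a_t}+N^{-4\delta})$.
\end{enumerate}
\end{lemma}

\begin{proof}
We bound expectations under $\E'$. Markov's inequality and a union bound over $t$ cost only logarithmic factors.

(i) The first bound follows from $g\ge1$. For the second, shapes with $g\ge2$ give $Na_t^2$, and those with $g=1$ and $\chi\ge1$ give $a_t$. If $\chi=0$, the four walks coincide, and they give $(\mu\lambda^2)^E\le\mu^tN^{-4\delta}$.

(ii) Two of the six walks reach the same node by different edges, so $\chi\ge1$. Shapes with $g\ge3$ give $Na_t^3$, and those with $g\le2$ and $\chi\ge2$ give $a_t^2$. If $\chi=1$, list the shortest walk first, and let its length be $h$. Then $E\le h+t$ and $\Sigma\ge6h$. Either $h\le3t/4$, or $\Sigma-2E\ge t$. In both cases the term is at most $CN^{-1}\mu^{2t}N^{-4\delta}$.

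(iii) On edges leaving a seed, $|y_e^t|=\lambda$. On the other edges, walks of length at most $t_0$ contribute at most $\lambda^2$ in absolute value, whp. Let $z_e$ be the contribution of the longer walks. Then
\[
\E'\sum_ez_e^{2p}\lesssim N^{-2}+\max_gNa_t^g\lambda^{(2pt_0-2gt)_+}.
\]
If $g\ge2/c$, then $Na_t^g\le1/N$. For smaller $g$, the term is at most $1/N$ when $p$ is a large constant. Thus whp $|z_e|\le\lambda-\lambda^2$ for all $e$ and $t$.

(iv) Put $Y_t=\sum_e(y_e^t)^2$. By (iii), the seeds contribute $O(1)$ in the recursions
\begin{align*}
X_{t+1}&=\mu X_t+U_t+O(1),& U_t&=\lambda\sum_{i\notin S}\sum_{j\ne l\in\partial i}(\xi_{ij}-\theta)\,y^t_{l\to i},\\
Y_{t+1}&=d\lambda^2Y_t+U'_t+O(1),& U'_t&=\lambda^2(k-2)\sum_{i\notin S}\sum_{l\ne l'\in\partial i}y^t_{l\to i}y^t_{l'\to i}.
\end{align*}
In $\E'U_t^2$, a pair of walks has mean zero unless the last edge of the second walk was used before. In that case $g\le\chi+1$, and the centring changes \eqref{eq:shape} by a constant factor. So $\E'U_t^2\lesssim\mu^t$. In $\E'(U_t')^2$ we have $\chi\ge1$ and $g\le\min(4,\chi+2)$, so $\E'(U_t')^2\lesssim\mu^{2t}a_t$.

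Divide the recursions by $\mu^{t+1}$ and iterate from $t_0$, where $Y_{t_0}=nk\lambda^2\sum_{j<t_0}(d\lambda^2)^j$. Since $d\lambda^2/\mu=\lambda/\theta$, this gives (iv).
\end{proof}

We now define $W_N=X_{t_1}/(kNb_{t_1})$. On the trees around the seeds, $X_{t_0}=nk\theta\lambda\sum_{j=1}^{t_0}\mu^{j-1}W^{(j)}$. So (iv) shows that $W_N$ converges in law to $W$. By tightness, we may assume from now on that $|W_N|$ is bounded.

Let $\hat\nu$ be the empirical law of the entries of $y^{t_1}$, clipped to $[-\lambda,\lambda]$. By (iii), the clipping whp changes nothing. The mean of $\hat\nu$ is then $W_Nb_{t_1}$, and its second moment is given by (iv). Its third absolute moment is $\lesssim N^{-3\delta/2}$ by (i) and Cauchy--Schwarz. With Eq.~\eqref{eq:small}, this gives
\begin{equation}\label{eq:init}
D\big(\hat\nu,\ \nu_{W_Nb_{t_1},b_{t_1}}\big)\lesssim N^{-3\delta/2}.
\end{equation}

\section{Derivation of the distribution of the opinions}\label{app:C}

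Let $F$ be the sweep \eqref{eq:bp} in the variables $u=\atanh m$. It is $d$-Lipschitz for $\|\cdot\|$. This bound is too weak over $\log N$ sweeps, so we first improve it for small messages.

\subsection{Errors grow almost as slowly as the signal}

\begin{lemma}\label{lem:stab}
There are $L$ and $\varepsilon>0$ such that whp, for all $u,u'$ of norm at most $\varepsilon$,
\[
\|F^Lu-F^Lu'\|\le\mu^{(1+\delta)L}\|u-u'\| .
\]
\end{lemma}

\begin{proof}
Define $(Mz)_{i\to j}=\lambda\xi_{ij}\sum_{l\in\partial i\setminus j}z_{l\to i}$. Let $M_+$ be the same matrix with $\xi\equiv1$.

\emph{Spectral radius.} Let $t=\lfloor K\log N\rfloor$. The mean squared Frobenius norm of $M^t$ is at most $k$ times the total mean weight of pairs of walks of length $t$ with a common start. Apply Lemma~\ref{lem:count}, with this start as the only seed and with $E\le2t$. We get $\E'\|M^t\|_F^2\lesssim N\mu^{2t}$. The spectral radius of $M$ is therefore whp at most $\mu e^{1/K}$. As $K$ is arbitrary, it is at most $\mu+o(1)$.

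\emph{Powers.} We use the block decomposition of Lubetzky and Peres \cite{lubperes}, which also works with signs. Take an orthonormal eigenbasis of the signed adjacency matrix. For a basis vector $\phi$ with eigenvalue $\sigma$, put $z_{i\to j}=\phi_j$ and $z'_{i\to j}=\xi_{ij}\phi_i$. Then
\[
Mz=\lambda dz',\qquad Mz'=\lambda(\sigma z'-z).
\]
The spaces $\operatorname{span}(z,z')$ are mutually orthogonal. Their common orthogonal complement is invariant, and on it $M$ is $-\lambda$ times the signed reversal of edges. Triangularizing each block gives $\|M^L\|\le CL(\mu+o(1))^L$.

By Friedman's theorem \cite{friedman,bordenave}, whp all eigenvalues of $G$ except the largest have modulus at most $2\sqrt d+o(1)$. So every block of $M_+$, other than that of the constant vector, has spectral radius at most $\lambda\sqrt d+o(1)<\mu$. For any set $\mathcal U$ of directed edges, it follows that
\[
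\|1_{\mathcal U}M_+^L\|\le d^L\sqrt{|\mathcal U|/(kN)}+CL\mu^L .
\]

\emph{The nonlinear map.} By the mean value theorem,
\[
F^Lu-F^Lu'=\Delta_LM\cdots\Delta_1M(u-u'),
\]
with diagonal matrices $\Delta_j$ whose entries lie in $[0,1]$. Call $e$ bad if it leaves a seed or if $\max(|u_e|,|u'_e|)>\eta$. Let $\mathcal U$ consist of the edges reached from a bad edge in at most $L$ steps. Then $|\mathcal U|/(kN)\le C_L(\varepsilon^2/\eta^2+1/N)$.

On $\mathcal U$, bound the product entrywise by $M_+^L$. For an output outside $\mathcal U$, all the fields involved are at most $d^L\eta$. All the relevant diagonal entries are then at least $1-d^{2L}\eta^2$. The Lipschitz constant is thus at most
\[
\|M^L\|+Ld^{3L}\eta^2+\|1_{\mathcal U}M_+^L\| .
\]
Choose $L$ large, then $\eta$ small, and then $\varepsilon$ small.
\end{proof}

Let $u^t=\atanh m^t$ and $\bar y^t=\atanh y^t$. Whp they agree for $t\le t_0$, since no node has yet received two nonzero messages. On $[-\lambda,\lambda]^d$ we have $|\bigoplus m_l-\sum m_l|\le C\sum_{l\ne l'}m_l^2|m_{l'}|$. So Lemma~\ref{lem:lin}(ii),(iii) gives
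\[
\|F\bar y^t-\bar y^{t+1}\|\lesssim a_t(\sqrt{a_t}+N^{-2\delta})\qquad(t_0\le t<t_2).
\]
Apply Lemma~\ref{lem:stab} to successive blocks of $L$ sweeps, and the crude Lipschitz bound within a block. By induction, $\|u^t\|$ and $\|\bar y^t\|$ are $o(1)$ for $t\le t_2$, and
\[
\|u^t-\bar y^t\|\lesssim\sum_{j<t}\mu^{(1+\delta)(t-j)}a_j(\sqrt{a_j}+N^{-2\delta})\lesssim a_t(\sqrt{a_t}+N^{-\delta}).
\]
For $t<t_1$, both laws in Theorem~\ref{thm:profile} therefore tend to $\delta_0$.

For $t\ge t_1$, let $\hat u^t=F^{t-t_1}\bar y^{t_1}$. At time $t_1$, its distance from $u^t$ is $\lesssim N^{-3\delta/2}$. By Lemma~\ref{lem:stab}, the distance grows by at most $CN^{(1+\delta)\delta}$ up to time $t_2$, and so stays below $N^{-\delta/3}$. The remaining sweeps multiply it by at most $d^{2ct_*+1}$. For small $c$ we conclude that whp
\begin{equation}\label{eq:shadow}
\|u^t-\hat u^t\|=o(1)\qquad\text{for }t_1\le t\le(1+c)t_* .
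\end{equation}

\subsection{Independence of the incoming messages}

Let $\hat o_v$ be the opinion on $v$ computed from $\hat u^t$, with $y=y^{t_1}$ clipped where necessary. Put $R=t-t_1$. The bound on $\delta$ gives $d^R\le dN^{1/40}$.

\begin{lemma}\label{lem:indep}
For every Lipschitz $\varphi$, we have $N^{-1}\sum_v\varphi(\hat o_v)-\int\varphi\,d(OT^R\hat\nu)\to0$ in probability.
\end{lemma}

\begin{proof}
We resample the boundaries of two balls by switchings, as in the local resampling of \cite{bhy}.

\emph{The switching.} Choose independently two uniform nodes $v,v'$ and $h=2kd^R$ uniform directed edges $x'_j\to w'_j$, which we call the picks. Whp the balls of radius $R$ around $v$ and $v'$ are disjoint trees without seeds. They then have $h$ inward boundary edges $x_j\to w_j$, which we list in random order within each ball. Whp, moreover, the $3h$ nodes $x_j,x'_j,w'_j$ are distinct, lie outside the balls, and span no edges except the picks. Call such a configuration good.

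In a good configuration, replace $x_jw_j$ and $x'_jw'_j$ by $x'_jw_j$ and $x_jw'_j$. Each sign stays with its node $x_j$ or $x_j'$. The new picks are $x_j\to w'_j$. Also exchange the signs inside the balls with an auxiliary set of fresh independent signs. Leave other configurations unchanged. This map is an involution that preserves probability.

\emph{The effect on $y$.} Let $\mathcal E$ consist of the inside edges, the boundary edges and the picks. Let $y^\circ_e$ be the part of $y_e$ that comes from walks with no step in $\mathcal E$ before the last. The switching does not change $y^\circ$ outside $\mathcal E$. It carries the value of $y^\circ$ on the $j$th pick to the $j$th boundary edge. We claim that
\begin{equation}\label{eq:cavity}
\E'\big[1_{\rm good}(y_e-y_e^\circ)^2\big]\lesssim h^2/N
\end{equation}
when $e$ is a boundary edge, a pick, or an independent uniform edge. Given $G$, each such $e$ takes any particular value with probability $O(1/N)$. The choices are independent of the signs. The left side is therefore a sum of nonnegative weights over pairs $(\gamma_1,\gamma_2)$ in which $\gamma_1$ uses $\mathcal E$ before its last step.

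Call $\gamma_1$ \emph{returning} if its union with some walk $\gamma_3$ of length at most $2R$, starting at its endpoint, contains a cycle. Apply Lemma~\ref{lem:count} to $(\gamma_1,\gamma_3,\gamma_2)$. We have $\chi\ge1$, and $\chi\ge2$ if $\gamma_2$ brings a new edge. The edges of $\gamma_3$ cost at most $d^{2R}$. Summed over all $e$, such pairs have weight $\lesssim d^{2R}(a_{t_1}+a_{t_1}^2)\lesssim h^2$. They contribute $\lesssim h^2/N$.

A walk that is not returning cannot use $e$ before its last step. If $e$ is a boundary edge, the walk cannot visit the corresponding ball earlier either. Given $G$, the rest of $\mathcal E$ is chosen independently of $e$, and contains any given edge with probability $O(h/N)$. Since $\E'\|y\|^2\lesssim1$, these pairs contribute $\lesssim h/N$. This proves Eq.~\eqref{eq:cavity}, which by invariance also holds after the switching.

\emph{The second moment.} Evaluate $\hat o_v$ and $\hat o_{v'}$ in the switched configuration. They are functions of the fresh signs and of the boundary values of $y$, and they are $C$-Lipschitz in each boundary value. Replace these values by the original values of $y$ on the picks. By Eq.~\eqref{eq:cavity}, the error is whp $\lesssim h^2/\sqrt N=o(1)$. Given the original signed graph, the clipped values on the picks are independent with law $\hat\nu$. So the two resulting opinions are conditionally independent, each with law $OT^R\hat\nu$.

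By Eq.~\eqref{eq:cavity} for a uniform edge, the switching whp moves $\hat\nu$ by $\lesssim h/\sqrt N$ in Wasserstein distance. It therefore changes $\bar\varphi=\int\varphi\,d(OT^R\hat\nu)$ by $\lesssim h^2/\sqrt N$. All these quantities are bounded, and hence
\[
\E\big[(\varphi(\hat o_v)-\bar\varphi)(\varphi(\hat o_{v'})-\bar\varphi)\big]\to0 .
\]
This expectation is the mean square of the difference in the lemma.
\end{proof}

\subsection{End of the proof of Theorem~\ref{thm:profile}}

Let $t_1\le t\le(1+c)t_*$. By Eq.~\eqref{eq:shadow} and Lemma~\ref{lem:indep}, applied to a finite net of Lipschitz functions, the empirical law of the opinions is within $o(1)$ of $OT^R\hat\nu$ in probability. Both laws in Eq.~\eqref{eq:init} have size $O(a_{t_1})$. Equations~\eqref{eq:Dstab} and~\eqref{eq:small} then give
\[
D\big(T^R\hat\nu,\ \nu_{W_Nb_t,b_t}\big)\lesssim\mu^R(1+a_t)^CN^{-3\delta/2}\lesssim N^{(C+1)c-\delta/2},
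\]
where $C$ comes from Eq.~\eqref{eq:Dstab} and does not depend on $c$. This tends to zero for small $c$. Since $O$ is uniformly continuous on the compact set of laws, the theorem follows. \qed

\end{document}
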